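# How Much Robustness Can Black-Box Queries Certify?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized smoothing certifies adversarial robustness using only queries to a classifier, but its $\ell_\infty$ radius decays like $d^{-1/2}$ in dimension $d$. The known proofs of this decay apply to certificates computed from label probabilities. It has remained open whether gradients, higher derivatives, or additional sampling distributions can overcome it at a feasible cost. We show that they cannot. For any additive noise of scale $\sigma$ and every base classifier, $N$ adaptive queries certify an $\ell_\infty$ radius of at most $(1+o(1))\,\sigma\sqrt{2\ln N/d}$, even if each query reveals all derivatives. Abandoning smoothing does not help either: we reduce every black-box certified defense to counting labels under additive noise. In any norm, the fraction of a classifier's true robustness radius that such a defense can guarantee to certify is at most $(1+o(1))\sqrt{2\ln N/d}$. We determine the optimal fraction for all $\ell_p$ norms, including the leading constant when $p\ge2$.

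## 1 Introduction

A robustness certificate asserts that no small perturbation of an input changes a prediction. For large models, the standard source of certificates is randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019). One adds noise to the input, takes a majority vote, and converts the share of the winning label into a radius. For $p>2$, the $\ell_p$ radius obtained in this way deteriorates as $d^{1/p-1/2}$ (Blum et al., 2020; Kumar et al., 2020; Yang et al., 2020).

These negative results assume that the certifier knows only the label probabilities. Later work therefore proposed to collect more information: derivatives of the smoothed classifier (Mohapatra et al., 2020), or label probabilities under further noise distributions (Li et al., 2022; Ettedgui et al., 2022). If such quantities are known exactly, the barrier can indeed disappear. To our knowledge, it has been open whether any procedure of this kind can remove the barrier with polynomially many queries. Our answer can be summarized as follows.

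> **Informal Claim:** Whatever local information a black-box certifier collects, the largest radius within its reach is essentially that of counting labels at randomly perturbed points.

**Defining black-box certificates.** Our approach comes from the work of Günther et al. (2025) on explainable machine learning. They assess a local explanation through the set of all functions consistent with it. Their key observation is that, in a rich class, a function can be edited on a small set without changing the observed predictions and explanations. A certifier is in the same position as the recipient of an explanation, since its claim must hold for the functions it has failed to exclude. We turn their editing argument into a quantitative one by asking how likely the certifier's queries are to meet an edit.

**Main results.** Let $N$ be the number of queries.

1. *Additional information does not remove the curse of dimensionality.* For every additive noise of scale $\sigma$, every base classifier and $p\ge2$, the certifiable $\ell_p$ radius is at most $(1+o(1))\,\sigma d^{1/p-1/2}\sqrt{2\ln N}$ (Theorem 5.1). Moreover, suppose an arbitrary defense certifies radius $r$ whenever the base classifier is constant up to radius $R$. Then $r/R\le(1+o(1))\sqrt{2\ln N/d}$ in every norm (Theorem 6.2).

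2. *Counting labels is optimal.* Every such defense can be replaced by a unanimity test on $O(N)$ noisy copies of the input, with $R+2r$ in place of $R$ (Theorem 6.1). For $\ell_p$, the best ratio $r/R$ has order $(\ln N/d)^{1/\min(p,2)}$. It is asymptotic to $\sqrt{2\ln N/d}$ for $p=2$ and to $\pi^{-1}\sqrt{2\ln N/d}$ for $p=\infty$ (Theorem 7.1).

**Consequences.** By Result 1, an $\ell_\infty$ certificate whose radius is a constant fraction of the noise level costs $e^{\Omega(d)}$ queries. By Result 2, Gaussian smoothing is asymptotically optimal for $\ell_2$ among all black-box defenses. Substantially larger certificates require prior knowledge about the model or the data.

## 2 Related work

Cohen et al. (2019) gave the best certificate for Gaussian noise that depends only on label probabilities. Barriers for certificates of this type are known for arbitrary additive noise (Blum et al., 2020), for general smoothing schemes (Yang et al., 2020), for particular noise families (Kumar et al., 2020; Hayes, 2020; Wu et al., 2021), and for input-dependent Gaussian noise (Súkeník et al., 2022).

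The closest predecessors of Theorem 5.1 are due to Blum et al. and Kumar et al., from whom we take the use of perturbations along sign vectors. With $N$ samples one can establish a top-label probability of about $1-1/N$. At that value, their bounds for general noise and general i.i.d. noise allow a radius of order $\sigma d^{1/p-1/2}\sqrt N$. Logarithmic dependence was known for special families such as generalized Gaussians. Theorem 5.1 gives $\sqrt{2\ln N}$ for every noise and places no restriction on how the queries are used.

On the positive side, Mohapatra et al. (2020) propose higher-order information as a way around these barriers. Levine et al. (2020) find that adding the gradient norm improves $\ell_2$ certificates only slightly. Li et al. (2022) obtain an $\ell_2$ radius of order $\sqrt d$ under a concentration assumption on the base classifier. Ettedgui et al. (2022) show that sufficiently many noise distributions approximate the optimal certificate. These theorems use exact probabilities or expectations and are consistent with ours.

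Several of our tools have a history elsewhere. Local oracles go back to Nemirovski and Yudin (1983). Related query lower bounds concern the smoothing of Lipschitz objectives (Kornowski and Shamir, 2022) and the auditing of explanations (Bhattacharjee and von Luxburg, 2024). The principle that consistent answers at different inputs require common queries appears in lower bounds for local filters (Awasthi et al., 2012). Averaging over translations is the classical Hunt–Stein argument. Squared cosines and Dirichlet eigenvalues are used for rounding in high dimension by Kindler et al. (2008) and Alon and Klartag (2009). The exponent $1/\min(p,2)$ also governs random partitions of $\ell_p^d$ (Charikar et al., 1998; Naor, 2024).

## 3 Notation and setup

### 3.1 General setup

A base classifier is a Borel score function $f:\mathbb R^d\to[-1,1]$ from a class $\mathcal F$. Its label $c_f(z)$ is $+1$ if $f(z)>0$ and $-1$ otherwise. The letters $B$ and $K$ denote origin-symmetric convex bodies, and $B_p(r)$ is the closed $\ell_p$ ball of radius $r$. We read $1/\infty$ as $0$.

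The translate of a measure $\mu$ by $v$ is $\tau_v\mu$. The *overlap* of two finite Borel measures is
$$\operatorname{ov}(\mu,\nu):=\inf_{A\text{ Borel}}\big(\mu(A)+\nu(A^c)\big).$$
It equals the mass of the measure $\mu\wedge\nu$, whose density is the minimum of the two densities with respect to any dominating measure.

We fix $0<\alpha<\beta\le1$. All asymptotic statements refer to $N\to\infty$ with $\ln N\le d^{1-c}$, where $c\in(0,1)$, $p$, $\alpha$ and $\beta$ are fixed.

### 3.2 Randomized smoothing

**Smoothed classifiers.** For a noise distribution $D$, let $G^D_f(x)$ be $+1$ if $\mathbb E_{\xi\sim D}\,c_f(x+\xi)>0$, and $-1$ otherwise.

**The unanimity test.** This test draws $\xi^1,\dots,\xi^N$ independently from $D$. It outputs $b$ if all labels $c_f(x+\xi^j)$ equal $b$, and abstains otherwise.

## 4 Black-box certificates

### 4.1 Definition of sound and complete defenses

A *local query* at $z$ returns the germ of $f$ at $z$. Two functions give the same answer exactly when they agree on some neighborhood of $z$. The answer thus includes the score and all derivatives that exist.

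An *$N$-query defense* is a pair $(G,W)$. The map $G$ assigns to each $f\in\mathcal F$ a deployed classifier $G_f:\mathbb R^d\to\{\pm1\}$ in an arbitrary way. The certifier $W$ is a randomized algorithm. On input $x$, it makes at most $N$ adaptive local queries and returns $W^f(x)\in\{+1,-1,\text{abstain}\}$. Its computation is unrestricted. For fixed $f$ and $x$, its queries and output are measurable functions of its random seed.

In the following two conditions, $f\in\mathcal F$, $x\in\mathbb R^d$ and $b\in\{\pm1\}$ are arbitrary.

- The defense is **sound for $B$** if $\Pr(W^f(x)=b)\le\alpha$ whenever $G_f$ is not identically $b$ on $x+B$.
- The defense is **complete for $K$** if $\Pr(W^f(x)=b)\ge\beta$ whenever $f$ is identically $b$ on $x+K$.

Soundness is the usual guarantee of randomized smoothing. Completeness asks for a certificate only when the base classifier is fully confident on an entire neighborhood. A procedure that reports a radius fits the definition by abstaining whenever that radius is too small.

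We call $\mathcal F$ **editable** if it contains the constant $-1$ and has the following property. For every $f\in\mathcal F$, $b\in\{\pm1\}$, compact $C$ and open $U\supseteq C$, some $g\in\mathcal F$ equals $b$ on a neighborhood of $C$ and equals $f$ outside a compact subset of $U$. This isolates the mechanism used by Günther et al. (2025). Decision trees of unbounded depth, smooth functions and ReLU networks of unbounded size are editable (Appendix A).

### 4.2 First examples

**The base classifier itself cannot be certified.** Let $G_f=c_f$ on an editable class. Some point of $x+B$ is queried with probability zero, and an edit on a tiny neighborhood of it goes unnoticed with probability close to one. Hence a sound certifier issues any given certificate with probability at most $\alpha$.

**Exact probabilities are too strong an idealization.** If a label has probability exactly $1$ under Gaussian noise around one point, then $G^D_f$ is constant on all of $\mathbb R^d$. This parallels the special role of perfect anchors in Günther et al. (2025), and it is why we count queries.

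**Gaussian smoothing is the benchmark.** For $D=\mathcal N(0,\sigma^2I)$, the unanimity test is sound for $G^D$ at the $\ell_2$ radius
$$\sigma\,\Phi^{-1}(\alpha^{1/N})=(1+o(1))\,\sigma\sqrt{2\ln N},$$
where $\Phi$ is the standard normal distribution function (Cohen et al., 2019). Multiplying by $d^{1/p-1/2}$ gives a sound $\ell_p$ radius for $p\ge2$.

## 5 Smoothed classifiers

We begin with the original question. The deployed classifier is $G^D_f$, while the noise and the certifier are arbitrary. No completeness assumption is needed.

**Theorem 5.1 (Local information does not raise the largest certifiable radius).** *Let $2\le p\le\infty$ and $\sigma>0$, and let $D$ satisfy $D(B_2(\sigma\sqrt d))\ge3/4$. Let $(G^D,W)$ be an $N$-query defense on $\mathcal F$ that is sound for $B_p(r)$. Suppose that $\Pr(W^f(x)=b)\ge\beta$ for at least one choice of $f\in\mathcal F$, $x$ and $b\in\{\pm1\}$. Put*
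$$\varepsilon:=r\,d^{-1/p},\qquad \kappa:=\frac{3+\sqrt{2\ln(2N/(\beta-\alpha))}}{\sqrt d}.$$

1. *If $\mathcal F$ is editable, then $\varepsilon\le\kappa(\sigma+\varepsilon)$. In particular,*
$$r\le(1+o(1))\,\sigma\,d^{1/p-1/2}\sqrt{2\ln N}.$$
2. *If $\mathcal F$ consists of all score functions that are $L$-Lipschitz in $\ell_p$, then $\varepsilon-h\le\kappa(\sigma+\varepsilon+h)$ with $h=2d^{-1/p}/L$. In particular,*
$$r\le(1+o(1))\big(2/L+\sigma\,d^{1/p-1/2}\sqrt{2\ln N}\big).$$

**Proof sketch** (full proof in Appendix B). Move $x$ by $\varepsilon$ times a random sign vector. More than half of the noise around the new point typically lies in a ball cut by a hyperplane. Any fixed query is very unlikely to fall into this random set. Editing $f$ there reverses the vote without being detected. ∎

The bound applies to every base classifier, however robust, including one that contains a denoiser. Part 1 matches the Gaussian benchmark with its leading constant. Estimating derivatives, sampling from other distributions and combining certificates at nearby points are all special cases of $W$. Part 2 shows that even a known Lipschitz constant contributes only an additive term.

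## 6 Arbitrary defenses

A defense might use input-dependent noise, search for the decision boundary, or replace the majority vote by something else. We now allow any pair $(G,W)$. Completeness excludes useless solutions such as a constant $G_f$.

### 6.1 Every defense reduces to counting labels

For a distribution $D$, define $\omega(D,B):=\inf_{v\in2B}\operatorname{ov}(D,\tau_vD)$.

**Theorem 6.1 (Additive noise and label counts are universal).** *Let $\mathcal F$ be editable.*

1. *If some $N$-query defense is sound for $B$ and complete for $K$, then there is a distribution $D$ on $K+2B$ with $\omega(D,B)\ge(\beta-\alpha)/(2N)$.*
2. *Let $D$ be a distribution on a body $K'$ with $\omega(D,B)\ge w>0$. Then the unanimity test with $\lceil2\ln(1/\alpha)/w\rceil$ samples, together with a suitable $G$, is sound for $B$ and complete for $K'$.*

**Proof sketch** (full proof in Appendix C.1). Run the certifier at $x$ on a function that is $+1$ near $x+K$ and $-1$ farther out. Run it at a nearby point $y$ on the constant $-1$. If the two runs query essentially different sets, one edited function reproduces both, and the two certificates contradict each other. Hence the query distributions overlap. Averaging them over translations produces $D$. Conversely, overlapping noise prevents nearly unanimous votes for opposite labels at nearby points. ∎

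Adaptivity, derivatives and input-dependent sampling therefore save at most a factor of about $4\ln(1/\alpha)/(\beta-\alpha)$ in queries, apart from the enlargement of $K$ to $K+2B$.

### 6.2 No norm escapes the curse of dimensionality

**Theorem 6.2 (The cost of certification is exponential in the dimension).** *If an $N$-query defense on an editable class is sound for $B$ and complete for $K$, then*
$$N\ge\frac38(\beta-\alpha)\,e^{d\theta^2/2},\qquad\text{where }\ \theta:=\left(\frac{\operatorname{vol}B}{\operatorname{vol}(K+2B)}\right)^{1/d}.$$
*If $B$ and $K$ are balls of radii $r$ and $R$ in the same norm, then $\theta=r/(R+2r)$, and so $r/R\le(1+o(1))\sqrt{2\ln N/d}$.*

**Proof sketch** (full proof in Appendix C.2). Average the overlap from Theorem 6.1 over $v\in2B$. By Riesz's rearrangement inequality, the average is largest when all sets involved are Euclidean balls. That case is a direct computation. ∎

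The two bodies may also differ in shape. For instance, the Euclidean ball $K=B_2(\sigma\sqrt d)$ has volume at most $(\sigma\sqrt{2\pi e})^d$. Completeness for this ball thus limits the $\ell_\infty$ radius to $O(\sigma\sqrt{\ln N/d})$.

## 7 Optimal certificates for $\ell_p$ norms

Fix an editable class in each dimension. Let $r_p(d,N)$ be the supremum of all $r$ for which some $N$-query defense is sound for $B_p(r)$ and complete for $B_p(1)$.

The Fisher information of a distribution $\lambda$ on $\mathbb R$ is
$$J(\lambda):=\sup_{\varphi\in C^1_c}\int(2\varphi'-\varphi^2)\,d\lambda .$$
It is finite exactly when $\lambda$ has an absolutely continuous density $q$ with $\int(q')^2/q<\infty$, and then it equals this integral (Huber, 1981, Chapter 4, Theorem 4.2). Let $J_p$ be the infimum of $J$ over the laws of random variables with $L^p$ norm at most $1$. The Gaussian attains $J_2=1$. The density $\cos^2(\pi t/2)$ on $[-1,1]$ attains $J_\infty=\pi^2$ (see Bickel, 1981).

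**Theorem 7.1 (Smoothing attains the optimal radius in every $\ell_p$ norm).**

1. *For $2\le p\le\infty$, we have $\displaystyle r_p(d,N)=(1+o(1))\sqrt{\frac{2\ln N}{J_p\,d}}$.*
2. *For $1\le p<2$, we have $r_p(d,N)=\Theta\big((\ln N/d)^{1/p}\big)$.*

*In both cases the rate is attained by a majority vote $G^D$ with the unanimity test.*

**Proof sketch** (full proof in Appendix D). For $p\ge2$, a large overlap means that a noisy point reveals little about a random sign perturbation. Each coordinate, however, reveals at least about $J_pr^2/2$. For $p<2$, sparse perturbations give a stronger restriction. The matching constructions use product noise conditioned on the unit ball. ∎

Together with Theorem 6.2, this shows that the Euclidean norm is asymptotically the easiest of all norms to certify.

## 8 Extending the framework to bounded inputs

The proof of Theorem 6.1 uses inputs throughout $\mathbb R^d$, whereas images lie in a cube. Let $\mathcal X=[-1,1]^d$. We now require soundness and completeness only for $x\in\mathcal X$, and replace $x+B$ by $(x+B)\cap\mathcal X$.

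**Theorem 8.1 (The barrier persists on the cube).** *Consider defenses on an editable class that are sound for $B_\infty(r)$ and complete for $B_\infty(R)$ on $\mathcal X$.*

1. *If $R\ge1$, one query suffices for every $r$.*
2. *If $R+5r\le1$, every such defense satisfies*
$$N\ge(\beta-\alpha)\exp\left(\frac{\pi^2dr^2}{2}\Big(\frac1{(R+5r)^2}-1\Big)\right).$$

**Proof sketch** (full proof in Appendix E). In Part 1, the label at the origin can be used everywhere. In Part 2, we replace the average over translations by the leading eigenvector of a grid in $\mathcal X$. ∎

## 9 Discussion and outlook

**The bounds in practice.** Take images with $d=150{,}528$, pixel values in $[0,1]$, and noise scale $\sigma=1$. Gaussian smoothing with $10^5$ samples and $\alpha=0.001$ certifies at most about $2.5/255$ in $\ell_\infty$. By Theorem 5.1 with $\beta-\alpha=1/2$, no noise of that scale and no certifier with $10^{12}$ local queries reaches $8/255$. By Theorem 8.1, after rescaling, certifying $2/255$ whenever the base classifier is constant up to $32/255$ takes at least $(\beta-\alpha)e^{1500}$ queries.

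**The scope of the negative results.** Our theorems bound the largest certifiable radius. Below that radius, extra information can still improve the certificate of a classifier whose vote is far from unanimous, as in the experiments of Mohapatra et al. (2020) and Li et al. (2022).

**Limitations and future research.** We do not treat verifiers that inspect the weights of a model. Sections 6–8 require completeness at all inputs, so they do not cover defenses tailored to one data distribution. Theorem 5.1 still applies to such defenses if they smooth with additive noise. The leading constant for $p<2$ remains open.

# Appendix: complete proofs

## A Lemmas about edits

We first check the examples of editable classes. Cover $C$ by the interiors of finitely many closed boxes contained in $U$. A tree can be refined to take the value $b$ on these interiors. For smooth functions, take $g=(1-\chi)f+\chi b$, where $\chi:\mathbb R^d\to[0,1]$ is smooth, equals $1$ near $C$, and has compact support in $U$. For ReLU networks, choose such a $\chi$ piecewise linear and take $g=b\max\{bf,\,2\chi-1\}$.

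Let $Q_{f,x}(A)$ be the expected number of queries that $W$ makes in $A$ when run on $f$ at $x$. This is a Borel measure of mass at most $N$, and hence it is regular.

**Lemma A.1 (An edit matters only if it is queried).** *If $f$ and $g$ have the same germ at every point outside a Borel set $E$, then*
$$\Pr(W^g(x)=b)\ge\Pr(W^f(x)=b)-Q_{f,x}(E).$$

*Proof.* Use the same seed in both runs. They coincide unless the run on $f$ queries $E$, which has probability at most $Q_{f,x}(E)$. ∎

**Lemma A.2 (Nearby inputs must share queries).** *Consider an $N$-query defense on an editable class that is sound for $B$ and complete for $K$. Let $\eta>0$ and $O:=\operatorname{int}(K+\eta B)$. For each input $x$ there are measures $\mu_x,\nu_x$ of mass at most $N$, concentrated on $x+O+2B$, such that*
$$\operatorname{ov}(\mu_x,\nu_y)\ge\beta-\alpha\qquad\text{whenever }y-x\in2B.$$
*The same holds for inputs in $\mathcal X$ in the setting of Section 8.*

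*Proof.* By editing the constant $-1$, choose $f_x\in\mathcal F$ that equals $1$ on $x+K$ and $-1$ outside a compact subset of $x+O$. Let $\mu_x$ be the restriction of $Q_{f_x,x}$ to $x+O$. Let $\nu_y$ be the restriction of $Q_{-1,y}$ to $y+O+2B$. If $y-x\in2B$, the latter set contains $x+O$.

Fix such $x,y$, a Borel set $A$, and $\zeta>0$. By regularity there are a compact $C\subseteq A\cap(x+O)$ and an open $U$ with $C\subseteq U\subseteq x+O$ such that
$$\nu_y\big((x+O)\setminus C\big)\le\nu_y(A^c)+\zeta,\qquad\mu_x(U)\le\mu_x(A)+\zeta.$$
Edit $f_x$ inside $U$ to obtain $g\in\mathcal F$ that equals $-1$ near $C$. The germs of $g$ and $f_x$ agree outside $U$. The germs of $g$ and the constant $-1$ agree on $C$ and outside $x+O$. Completeness and Lemma A.1 give
$$\Pr(W^g(x)=1)\ge\beta-\mu_x(A)-\zeta,\qquad\Pr(W^g(y)=-1)\ge\beta-\nu_y(A^c)-\zeta.$$

The midpoint of $x$ and $y$ lies in both $x+B$ and $y+B$, and it lies in $\mathcal X$ if $x$ and $y$ do. Whichever label $G_g$ assigns to it, soundness bounds one of the two probabilities by $\alpha$. Thus $\mu_x(A)+\nu_y(A^c)\ge\beta-\alpha-\zeta$. Let $\zeta\to0$ and take the infimum over $A$. ∎

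## B Proof of Theorem 5.1

Take $x$ as the origin of coordinates, and put $h=0$ in Part 1. Define
$$T:=\frac{(\varepsilon-h)\sqrt d}{\sigma+\varepsilon+h}-3.$$
Both claims amount to $T\le\sqrt{2\ln(2N/(\beta-\alpha))}$, so we may assume $T>0$.

Let $s$ be uniform on $\{\pm1\}^d$, so that $\varepsilon s\in B_p(r)$. Consider the compact sets
$$A_s:=\varepsilon s+\big\{\xi:\|\xi\|_2\le\sigma\sqrt d,\ \langle\xi,s\rangle\ge-3\sigma\sqrt d\big\},\qquad A_s^+:=A_s+B_p(hd^{1/p}).$$

*The set $A_s$ often decides the vote at $\varepsilon s$.* For fixed $\xi\in B_2(\sigma\sqrt d)$, Hoeffding's inequality gives
$$\Pr_s\big(\langle\xi,s\rangle<-3\sigma\sqrt d\big)\le e^{-9/2}<1/8.$$
By Markov's inequality, with probability at least $1/2$ over $s$, the halfspace constraint removes $D$-mass less than $1/4$ from the ball. Call these $s$ good. For good $s$ we have $\Pr_{\xi\sim D}(\varepsilon s+\xi\in A_s)>1/2$.

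*The set $A_s^+$ is rarely queried.* Since $p\ge2$, every $u\in B_p(hd^{1/p})$ satisfies $\|u\|_2\le h\sqrt d$ and $|\langle u,s\rangle|\le hd$. Hence $z\in A_s^+$ implies
$$\|z\|_2\le(\sigma+\varepsilon+h)\sqrt d,\qquad\langle z,s\rangle\ge(\varepsilon-h)d-3\sigma\sqrt d\ge T(\sigma+\varepsilon+h)\sqrt d.$$
Hoeffding's inequality yields $\Pr_s(z\in A_s^+)\le e^{-T^2/2}$ for every $z$. The measure $Q_{f,x}$ does not depend on $s$, so $\mathbb E_s\,Q_{f,x}(A_s^+)\le Ne^{-T^2/2}$. We can therefore fix a good $s$ with
$$Q_{f,x}(A_s^+)\le2Ne^{-T^2/2}.$$

*The edit.* Let $\zeta>0$, and choose an open $U\supseteq A_s^+$ with $Q_{f,x}(U)\le Q_{f,x}(A_s^+)+\zeta$. In Part 1, edit $f$ inside $U$ to obtain $g$ with $g=-b$ on $A_s$. In Part 2, take
$$g(z):=b\min\{bf(z),\,-1+L\operatorname{dist}_p(z,A_s)\}.$$
This is an $L$-Lipschitz score function that equals $-b$ on $A_s$ and equals $f$ outside $A_s^+$.

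In both cases $G^D_g(\varepsilon s)=-b$, and the germs of $f$ and $g$ agree outside $U$. Soundness and Lemma A.1 give $\alpha\ge\beta-2Ne^{-T^2/2}-\zeta$. Letting $\zeta\to0$ proves the bound on $T$. The asymptotic forms follow from $\kappa=(1+o(1))\sqrt{2\ln N/d}\to0$. ∎

## C Proofs about arbitrary defenses

By regularity and Urysohn's lemma,
$$\operatorname{ov}(D,\tau_vD)=\inf_\phi\int\big(\phi(z)+1-\phi(z+v)\big)\,dD(z),$$
where $\phi$ ranges over continuous functions with values in $[0,1]$. As a function of $D$, the overlap is therefore concave and upper semicontinuous under weak convergence. It is also invariant under translating $D$. Consequently, convolving $D$ with another distribution cannot decrease it.

### C.1 Proof of Theorem 6.1

**Part 1.** Put $w=(\beta-\alpha)/(2N)$ and apply Lemma A.2 with $\eta\in(0,1]$. Complete $\tau_{-x}(\mu_x+\nu_x)/(2N)$ to a probability measure $m_x$ by adding mass at the origin. Then $m_x$ is supported on $K+(2+\eta)B$. Since overlap is monotone in both measures,
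$$\operatorname{ov}(m_x,\tau_vm_{x+v})\ge w\qquad\text{for all }x\text{ and all }v\in2B.$$

Fix $v_1,\dots,v_k\in2B$. Let $X=\sum_ja_jv_j$, where the $a_j$ are independent and uniform on $\{1,\dots,n\}$. Define the finite mixture $D_{n,\eta}=\mathbb E\,m_X$. The laws of $X$ and $X+v_j$ have total variation distance at most $1/n$. Thus, for every Borel set $A$,
$$D_{n,\eta}(A)+\tau_{v_j}D_{n,\eta}(A^c)\ge\mathbb E\big[m_X(A)+\tau_{v_j}m_{X+v_j}(A^c)\big]-\frac1n\ge w-\frac1n.$$
Let $n\to\infty$ with $\eta=1/n$. All these measures live on one compact set, so a subsequence converges weakly. Its limit $D$ is supported on $K+2B$, and upper semicontinuity gives $\operatorname{ov}(D,\tau_{v_j}D)\ge w$ for all $j$.

The sets $\{D:\operatorname{ov}(D,\tau_vD)\ge w\}$, for $v\in2B$, are closed in the compact space of distributions on $K+2B$. We have shown that any finitely many of them intersect. Hence all of them do.

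**Part 2.** For $b=\pm1$, define
$$S_b:=\big\{x:\Pr_{\xi\sim D}(c_f(x+\xi)\ne b)<w/2\big\}.$$
Suppose that $x\in S_1$, $y\in S_{-1}$ and $y-x\in2B$. Then $A=\{z:c_f(x+z)=-1\}$ satisfies $D(A)+\tau_{y-x}D(A^c)<w$, a contradiction. Hence $S_1+B$ and $S_{-1}+B$ are disjoint. Let $G_f$ be $+1$ on $S_1+B$ and $-1$ elsewhere.

If $G_f$ is not identically $b$ on $x+B$, then $x\notin S_b$. The test with $M\ge2\ln(1/\alpha)/w$ samples then outputs $b$ with probability at most $(1-w/2)^M\le\alpha$. If $f\equiv b$ on $x+K'$, it outputs $b$ with probability one. ∎

### C.2 Proof of Theorem 6.2

We use Riesz's rearrangement inequality (Lieb and Loss, 2001, Theorem 3.7) in the following form. For sets $E,V$ of finite volume, the integral $\int_V\operatorname{vol}(E\cap(E+v))\,dv$ does not decrease when $E$ and $V$ are replaced by centered Euclidean balls of the same volumes.

Take $D$ from Theorem 6.1 and convolve it with the uniform distribution on $\eta B$. The result has a density $q$ supported on $K+(2+\eta)B$, and its overlaps are still at least $w=(\beta-\alpha)/(2N)$. Let $\rho$ and $s\le\rho$ be the radii of Euclidean balls with the volumes of $K+(2+\eta)B$ and $2B$, respectively. With $E_t=\{q>t\}$ and $v$ uniform on $2B$,
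$$w\le\mathbb E_v\int\min\{q(z),q(z-v)\}\,dz=\int_0^\infty\mathbb E_v\operatorname{vol}\big(E_t\cap(E_t+v)\big)\,dt.$$

Consider a Euclidean ball of radius $a\le\rho$ and its translate by $u$. Their intersection is empty or lies in a ball of radius $\sqrt{a^2-\|u\|_2^2/4}$. Its relative volume is thus at most $\exp(-d\|u\|_2^2/(8\rho^2))$. Apply Riesz's inequality to each $E_t$, and use $\int_0^\infty\operatorname{vol}(E_t)\,dt=1$. This gives
$$w\le\mathbb E\,e^{-\Lambda Z^2},\qquad\Lambda:=\frac{ds^2}{8\rho^2}\le\frac d8,$$
where $Z$ has density $d\,z^{d-1}$ on $[0,1]$. Since $Z^2\ge1+2\ln Z$,
$$w\le e^{-\Lambda}\,\mathbb E Z^{-2\Lambda}=e^{-\Lambda}\frac d{d-2\Lambda}\le\frac43e^{-\Lambda}.$$
As $\eta\to0$, we have $s/\rho\to2\theta$ and $\Lambda\to d\theta^2/2$. ∎

## D Proof of Theorem 7.1

For $p\ge2$ we rescale space by $d^{1/p}$. Radii are then measured in the norm $\|z\|:=d^{-1/p}\|z\|_p$, in which sign vectors have length one. For $p<2$ we keep $\|z\|:=\|z\|_p$.

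### D.1 Upper bounds on the radius

Consider any sequence of defenses with radii $r$. Theorem 6.2 gives $r\to0$. Theorem 6.1 gives a distribution $D$ on $\{\|z\|\le1+2r\}$ such that
$$\operatorname{ov}(D,\tau_vD)\ge w:=\frac{\beta-\alpha}{2N}\qquad\text{for }\|v\|\le2r.$$

**The case $p\ge2$.** Let $s$ be uniform on $\{\pm1\}^d$. Given $s$, draw $M$ from the normalization of $\tau_{rs}D\wedge\tau_{-rs}D$, a measure of mass at least $w$. Put $Y=M+rs$. This construction has two properties:

- (a) Given $s$, the law of $Y$ is bounded by the measure $D/w$.
- (b) The pairs $(M,s)$ and $(M,-s)$ have the same law.

Fix $\varphi\in C_c^1(\mathbb R)$ and define
$$Z:=\sum_{i=1}^d\Big(rs_i\varphi(Y_i)-\frac{r^2}2\varphi(Y_i)^2\Big).$$
If $Y$ were drawn from $D$ independently of $s$, the inequality $\cosh t\le e^{t^2/2}$ would give $\mathbb Ee^Z\le1$. By (a), the actual expectation is at most $1/w$. Jensen's inequality yields $\mathbb EZ\le\ln(1/w)$.

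By (b), the mean value theorem and uniform continuity of $\varphi'$,
$$\mathbb E[s_i\varphi(Y_i)]=\tfrac12\,\mathbb E[\varphi(M_i+r)-\varphi(M_i-r)]=r\big(\mathbb E\varphi'(Y_i)+o(1)\big),$$
uniformly in $i$. Let $\lambda_d$ be the law of a uniformly chosen coordinate of $Y$. We obtain
$$\ln N+O(1)\ge\frac{dr^2}2\Big(\int(2\varphi'-\varphi^2)\,d\lambda_d-o(1)\Big).$$

By (a), $\lambda_d$ has $L^p$ norm at most $1+2r$, so these laws are tight. Pass to a subsequence along which $dr^2/\ln N$ tends to its limit superior and $\lambda_d$ converges weakly to some $\lambda$. This $\lambda$ has $L^p$ norm at most $1$. Taking the limit and then the supremum over $\varphi$ shows
$$\limsup\frac{dr^2}{2\ln N}\le\frac1{J(\lambda)}\le\frac1{J_p}.$$

**The case $p<2$.** Let $k=\lfloor\log_2(2/w)\rfloor+1$, which is eventually at most $d$. Put $a=(1+2r)(16/d)^{1/p}$, and suppose that $r\ge ak^{1/p}$.

Call a coordinate $z_i$ large if $|z_i|\ge a$. A point in the support of $D$ has at most $d/16$ large coordinates. Let $S$ be a uniformly random $k$-subset of the coordinates, and let $H_S$ be the set of points with at least $k/2$ large coordinates in $S$. A union bound over subsets of the $k$ sampled positions gives
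$$\mathbb E_S\,D(H_S)\le2^k\,16^{-k/2}=2^{-k}.$$
The vector $v=2a\mathbf 1_S$ has norm at most $2r$. If $i\in S$ and $z_i$ is not large, then $z_i-2a$ is large. Hence $H_S^c-v\subseteq H_S$, and
$$w\le D(H_S)+\tau_vD(H_S^c)\le2D(H_S).$$
Averaging gives $w\le2^{1-k}<w$, a contradiction. Therefore $r<(1+2r)(16k/d)^{1/p}=O((\ln N/d)^{1/p})$.

### D.2 Matching constructions

Put $\Lambda:=\ln N-\ln(4\ln(1/\alpha))=(1+o(1))\ln N$.

**Lemma D.1 (A likelihood ratio bound yields a defense).** *Let $\xi$ have a law $\Pi$ with a positive density $P$ on $\mathbb R^d$. Suppose that $\Pr(\|\xi\|\le1-r)\ge9/10$, and that for every $\|v\|\le r$,*
$$\Pr(L_v\le\Lambda)\ge9/10,\qquad\text{where }L_v:=\ln\frac{P(\xi)}{P(\xi+v)}.$$
*Let $D$ be $\Pi$ conditioned on the unit ball. Then $G^D$ with the $N$-sample unanimity test is sound at radius $r$ and complete at radius $1$.*

*Proof.* Completeness is immediate. Suppose that $G_f^D(x+v)\ne b$ for some $\|v\|\le r$, and let $A=\{z:c_f(x+z)\ne b\}$. Then $D(A-v)\ge1/2$, so $\Pi(A-v)\ge9/20$. The set
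$$E=\{\xi\in A-v:\ \|\xi\|\le1-r,\ L_v\le\Lambda\}$$
therefore satisfies $\Pi(E)\ge1/4$. Its translate $E+v$ lies in both $A$ and the unit ball. Hence $D(A)\ge\Pi(E+v)\ge e^{-\Lambda}/4$. The test outputs $b$ with probability at most $\exp(-Ne^{-\Lambda}/4)=\alpha$. ∎

**The case $p<2$.** Take $P(\xi)\propto\exp(-20d\|\xi\|_p^p)$ and $r^p=(\Lambda-10)/(200d)$. We have $\mathbb E\|\xi\|_p^p=1/(20p)$ and $r\to0$. The first condition of Lemma D.1 thus eventually follows from Markov's inequality.

For $p\le2$, Clarkson's inequality states that $|t+u|^p+|t-u|^p\le2|t|^p+2|u|^p$. Together with the symmetry of $\xi$, it gives $\mathbb EL_v\le20dr^p$. Since $\mathbb Ee^{-L_v}=1$, the negative part of $L_v$ has mean at most $1$. Its positive part thus has mean at most $20dr^p+1=\Lambda/10$. Markov's inequality gives the second condition.

**The case $p\ge2$.** Fix $\zeta\in(0,1)$ and set
$$r^2:=(1-\zeta)\frac{2\ln N}{(J_p+\zeta)d}.$$
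For $p=2$, take $\Pi=\mathcal N(0,I/(1+\zeta))$. The first condition of Lemma D.1 holds by the law of large numbers. The variable $L_v$ is Gaussian with mean at most $(1-\zeta)\ln N$ and variance $O(\ln N)$, which gives the second.

For $p>2$, choose a compactly supported law $\lambda$ with $L^p$ norm strictly below $1$ and $J(\lambda)\le J_p+\zeta$. To obtain one for $p<\infty$, multiply a nearly optimal density $q_0$ by $\chi(t/a)^2$, where $\chi$ is a smooth cutoff equal to $1$ near zero, and normalize. Up to normalization, its Fisher information is
$$\int\big(2\chi'(t/a)/a+\chi(t/a)\,q_0'/q_0\big)^2q_0\,dt.$$
As $a\to\infty$, both the information and the $p$-th moment converge to those of $q_0$. A slight contraction then makes the norm strictly smaller than $1$. For $p=\infty$, the contraction alone suffices.

Let $q$ be the density of $\lambda*\mathcal N(0,\eta^2)$ with $\eta=1/\ln d$, and let $P=q^{\otimes d}$. Since $J$ is convex and translation invariant, $J(q)\le J_p+\zeta$. The largest coordinate of the Gaussian component tends to zero in probability. The first condition of Lemma D.1 follows from the law of large numbers if $p<\infty$, and from the support of $\lambda$ if $p=\infty$.

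For the second condition, write $\ell=\ln q$. With $X\sim\lambda$,
$$\ell(t)=\text{const}-\frac{t^2}{2\eta^2}+\ln\mathbb E\exp\Big(\frac{tX}{\eta^2}-\frac{X^2}{2\eta^2}\Big).$$
The $j$-th derivative of the last term is $\eta^{-2j}$ times a cumulant of a bounded variable. Thus $|\ell''|,|\ell'''|\le H$ for some $H=O(\ln^6d)$.

Put $\gamma=\min(p,3)>2$. For $\|v\|\le r$ we have $\sum v_i^2\le dr^2$ and $\sum|v_i|^\gamma\le dr^\gamma$. Taylor's theorem gives
$$L_v=-\sum_i\Big(v_i\ell'(\xi_i)+\frac{v_i^2}2\ell''(\xi_i)\Big)+\mathrm{err},$$
where
$$|\mathrm{err}|\le H\sum_i\min(v_i^2,|v_i|^3)\le Hdr^\gamma=o(\ln N).$$
The last step uses $dr^2=O(\ln N)$ and $r=O(d^{-c/2})$.

We have $\mathbb E\ell'(\xi_i)=0$ and $-\mathbb E\ell''(\xi_i)=\mathbb E\ell'(\xi_i)^2=J(q)$. The main term of $L_v$ therefore has mean at most $J(q)dr^2/2\le(1-\zeta)\ln N$. Its variance is at most
$$2J(q)dr^2+H^2\sum_iv_i^4\le O(\ln N)+H^2d^{4/\gamma}r^4=o(\ln^2N),$$
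because $4/\gamma<2$. By Chebyshev's inequality, $\Pr(L_v\le\Lambda)\to1$ uniformly in $v$. Lemma D.1 applies, and letting $\zeta\to0$ completes the proof. ∎

## E Proof of Theorem 8.1

**Part 1.** Let $G_f$ be the constant $c_f(0)$, and let $W$ output this label. The defense is sound. It is complete because $0\in x+B_\infty(R)$ for every $x\in\mathcal X$.

**Part 2.** Let $n=\lfloor1/r\rfloor+1$ and $\Gamma=\{-1+2rj:0\le j<n\}^d\subseteq\mathcal X$. For $x,y\in\Gamma$, write $x\sim y$ if $|x_i-y_i|=2r$ for all $i$. The adjacency matrix of a path on $k$ vertices has norm $\lambda_k=2\cos(\pi/(k+1))$. The adjacency matrix of $\Gamma$ is the $d$-th tensor power of that of the path on $n$ vertices. It has a nonnegative unit eigenvector $\psi$ with eigenvalue $\lambda_n^d$.

Apply Lemma A.2 with $\eta=1$. Let $a_x$ and $b_x$ be densities of $\mu_x$ and $\nu_x$ with respect to one finite measure $\rho$, chosen to vanish unless $\|z-x\|_\infty<R+3r$. Since $\min(a,b)\le\sqrt{ab}$, summing over ordered adjacent pairs gives
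$$(\beta-\alpha)\lambda_n^d\le\int\sum_{x\sim y}\psi_x\sqrt{a_x(z)}\;\psi_y\sqrt{b_y(z)}\;d\rho(z).$$

For fixed $z$, all contributing grid points lie in a product of paths with at most $m=\lceil(R+3r)/r\rceil$ vertices each. The corresponding adjacency matrix has norm at most $\lambda_m^d$. The right side is therefore at most
$$\lambda_m^d\int\Big(\sum_x\psi_x^2a_x\Big)^{1/2}\Big(\sum_y\psi_y^2b_y\Big)^{1/2}d\rho\le\lambda_m^d\,N,$$
by Cauchy–Schwarz. Hence $N\ge(\beta-\alpha)(\lambda_n/\lambda_m)^d$.

Finally, $n+1\ge1/r$ and $m+1\le(R+5r)/r$. With $u=\pi r$ and $u'=\pi r/(R+5r)$, we have $u\le u'\le\pi/5$, and
$$\ln\frac{\lambda_n}{\lambda_m}\ge\ln\frac{\cos u}{\cos u'}=\int_u^{u'}\tan t\,dt\ge\frac{(u')^2-u^2}2.$$
Substituting $u$ and $u'$ gives the stated bound. ∎
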